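# Locality and Weight Sharing Can Reduce the Sample Complexity of Deep Networks Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sample complexity gains from weight sharing are typically of the order of the group size, and the known lower bounds for fully connected networks with symmetric training rules are quadratic in the input size. We show that in deep overparameterized ReLU networks both gains can be exponential. We compare architectures under one learning rule, global minimization of the training loss with weight decay. On signals with $d$ positions, a convolutional network of fixed, sufficiently large depth $L$ learns any given local rule from a number of samples independent of $d$. Without weight sharing, learning the pooled rule takes $d^{L\pm O(1)}$ samples. Without locality, learning the rule at all positions takes $d^{L\pm O(1)}$ samples, even if the network is equivariant. We also give an invariant scalar task that a convolutional network learns from $O(d^5)$ samples, while locally connected networks of every depth need $e^{\Omega(d)}$. The lower bounds hold for every regularization strength and under full data augmentation. For fully connected networks with tuned depth, we give a task on which the gap is super-polynomial if and only if $\mathsf{TC}^0\neq\mathsf{NC}^1$.

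## 1 Introduction

A convolutional layer differs from a fully connected one in two ways. Each unit reads a small neighborhood, and all positions use the same weights. The second property makes the layer equivariant. A basic question is how much data each property saves.

Behboodi and Cesa [BC24] studied this question through Rademacher complexity. They obtained dimension-free bounds for one hidden layer. For deeper networks, their bound contains a power of the group size that grows with the depth. They left open the effect of the group on the test error, and how to connect such bounds to the networks that training selects.

Comparing upper bounds cannot show that one architecture needs more data than another. That requires a learning rule, a task, and a lower bound on the test error. The lower bounds of [LZA21, WW23, LKW+24] are of this kind, and they are at most quadratic in the input dimension. Together with results for kernels, they support the view that sharing weights over a group $G$ is worth about a factor $|G|$ in data, as data augmentation would suggest.

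We show that depth changes this picture. Under weight decay, each layer multiplies the gain by about $|G|$.

**Contributions.** Let $d=|G|$ and let $L$ be the depth.

- For every local rule, removing weight sharing raises the sample complexity of the pooled task from $O(1)$ to $d^{L\pm O(1)}$, at any sufficiently large fixed depth (Corollary 4.2 and Theorem 5.1).
- There is a scalar task that takes $O(d^5)$ samples with weight sharing and $e^{\Omega(d)}$ samples without it, whatever depth the second network uses (Theorem 5.2).
- For every local rule, removing locality raises the sample complexity of the dense task from $O(1)$ to $d^{L\pm O(1)}$, with or without equivariance (Theorem 6.1).
- If the fully connected network may choose its depth, a super-polynomial gap on an explicit task is equivalent to $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Theorem 6.2).

To our knowledge, these are the first super-polynomial separations between these architectures under norm regularization of all layers. They concern minimizers of the regularized loss, and we make no claim about the trajectory of gradient descent. All proofs are in the appendix.

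**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma$ for the ReLU, and $\Lambda_\ell=\log(\mathrm{e}d/\ell)$. The letter $a$ denotes a large absolute constant. The positive constants $c,C$ may depend on the fixed data of a statement: the local rule, a bound on the size of local filters, the numbers of input and output channels, and the parameters $\gamma,q$ of Section 6. They do not otherwise depend on $G$, or on the depth, the hidden widths or the sample size $m$. All three may change from line to line, and we assume $d\ge C$.

## 2 Preliminaries

**Copying a signal: a simple example.** Passing $d$ numbers through $L$ identity layers gives a product of Frobenius norms equal to $d^{L/2}$. A network can instead pass on a short code that identifies the training example, and look up its label at the end. We will see that this costs about $\sqrt m$, up to lower order factors. Weight decay therefore prefers the lookup until $m$ is about $d^L$. A network with shared local filters pays for all $d$ positions in either case, so it cannot save these factors of $d$. The main work is to show that in the other architectures *every* accurate network is expensive.

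**Architectures.** Let $G$ be a group of order $d$ with identity $e$. It acts on signals by $(g\cdot z)(p)=z(g^{-1}p)$. Layer $l$ has a support $S_l\subseteq G$ containing $e$, of size $k_l$, and has the form
$$(W_lz)(g)=\sum_{s\in S_l}A^{(l)}_{g,s}\,z(gs),\qquad A^{(l)}_{g,s}\in\mathbb R^{c_l\times c_{l-1}}.$$
Its weights are *shared* if $A^{(l)}_{g,s}$ does not depend on $g$. This gives four architectures.

| | shared weights | unshared weights |
|---|---|---|
| small supports $S_l$ | CNN | locally connected (LCN) |
| $S_l=G$ | global GCNN | fully connected (FCN) |

The layers of a global GCNN are exactly the equivariant linear maps. As in [BC24], there are no biases:
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad M(\theta)=\prod_{l=1}^L\|W_l\|.$$
Inputs have the form $x(g)=(1,\xi(g))$, with a constant channel and *pixels* satisfying $\|\xi(g)\|\le1$. Position $g$ of layer $l$ sees the pixels in $gT_l$, where $T_l=S_l\cdots S_1$. We put $N_l=|T_l|$.

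**Dense and pooled tasks.** In a *dense* task the label $y(x)$ is a signal that depends equivariantly on $x$. The training loss is $\|f_\theta(x)-y(x)\|^2/d$ and the test error is
$$\mathcal L(\theta)=\mathbb E\|f_\theta(x)-y(x)\|_1/d.$$
In a *pooled* task the label is an invariant scalar, $c_L=1$, and the prediction is $h_\theta(x)=d^{-1/2}\sum_gf_\theta(x)(g)$. The training loss is $(h_\theta-y)^2$ and the test error is $\mathcal L(\theta)=\mathbb E|h_\theta-y|$.

**Weight decay.** We draw $m$ independent labeled inputs $x_1,\dots,x_m$. A *solution* is a global minimizer, within the architecture, of
$$\text{mean training loss}+\lambda\sum_{l=1}^L\|W_l\|^2 \tag{1}$$
for some $\lambda>0$. We also admit interpolating networks of least penalty, and refer to this case as $\lambda=0$. With shared weights, $\|W_l\|^2$ is $d$ times the squared norm of the filter, so penalizing the filters gives the same solutions.

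Our upper bounds use no augmentation. Unless stated otherwise, our lower bounds allow any of the translates $g\cdot x_i$ to be added to the training set. The lower bounds hold for all solutions at once, so $\lambda$ may even be chosen using the test error. They concern *wide* networks, meaning that every hidden layer has at least $md^{a}$ channels. The upper bounds hold for these widths too.

**Local rules.** Fix an integer $l_0$, a window $T\subseteq T_{l_0}$, and a nonconstant function $\varphi:[0,1]^T\to[0,\infty)$ computed by a ReLU network. We call this a *local rule*. Let the pixels be independent and uniform on $[0,1]$. The rule defines a dense task and a pooled task:
$$y(x)(g)=\varphi\big((\xi(gs))_{s\in T}\big),\qquad\qquad y(x)=\frac1{\sqrt d}\sum_{g}\varphi\big((\xi(gs))_{s\in T}\big).$$
In the pooled task we exclude the degenerate case where the sum is constant. Its label then has variance of order one. An example of a local rule is the edge strength $|\xi(g)-\xi(gs)|$.

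## 3 Related Works

**Separations between architectures.** Li, Zhang and Arora [LZA21] give a task that takes $O(1)$ samples for a CNN and $\Omega(d^2)$ for any orthogonally equivariant algorithm. Wang and Wu [WW23] obtain polylogarithmic sample complexity for CNNs, against $\Omega(d)$ for LCNs and $\Omega(d^2)$ for FCNs. In [LKW+24, MW26], weight sharing gains a factor of the order of the number of patches. These results cover gradient methods, which ours do not. Malach and Shalev-Shwartz [MS21] separate the architectures in running time.

**Other inductive biases.** For kernel methods, invariance under a finite group is worth up to a factor $|G|$ [BVB21, TJ23]. Locality can change the exponent of a kernel learning curve [FCW21]. Liang et al. [LSP+26] study sparse connectivity for solutions below the edge of stability.

**Weight decay in deep networks.** The bias of deep regularized networks toward low rank is known [TVS23, Jac23], and [WJ24] studies its convolutional form. Jacot [Jac23] shows that, for a fixed sample and very large depth, global minima underestimate the rank of the target. Our memorizing networks build on this observation. A lower bound on test error also requires ruling out every approximation of the target, at finite depth and in high dimension.

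Comparing a cheap interpolant with a lower bound on the norm of accurate networks is the method of Parkinson et al. [POW+24], who used it to separate depth two from depth three. Circuit complexity barriers to depth separation were identified in [VS20].

**Norm-based bounds.** Our upper bounds use the peeling argument of [GRS18], in the form for sparse networks given in [GXGP23].

## 4 Sample Complexity Bounds for Convolutional Networks

**Theorem 4.1.** *Suppose that the labels are computed by a network $\theta_*$ of the architecture being trained, and that $\lambda LM(\theta_*)^{2/L}\le1/m$. Let $\hat\theta$ be a solution.*

*(i) For a CNN, put $B=\prod_l\sqrt{k_l/d}\,\|W_l^*\|$ and $H=\sum_l\log(2k_l)$. Then*
$$\mathbb E\,\mathcal L(\hat\theta)\le C(1+B)\sqrt{\chi H/m},$$
*where $\chi=1$ for dense tasks, and $\chi=\min(N_L^2,d)$ for pooled tasks with i.i.d. pixels.*

*(ii) For any of the four architectures, $\mathbb E\,\mathcal L(\hat\theta)\le C(1+M(\theta_*))\sqrt{dL/m}$.*

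**Corollary 4.2.** *Fix a local rule, and let the depth and the hidden widths be at least $C$. For small enough $\lambda$, the following sample sizes give expected test error at most $\varepsilon$:*

- *$CL\prod_lk_l/\varepsilon^2$ for the CNN on the dense task;*
- *$CL\min(N_L^2,d)/\varepsilon^2$ for the CNN on the pooled task;*
- *$CLd^{L+1}/\varepsilon^2$ for the other three architectures on either task.*

The proofs are in Appendix B. At fixed depth, the first two sample sizes are bounded independently of $d$. The next two sections show that the exponent in the third is correct up to an additive constant.

## 5 Lower Bounds Without Weight Sharing

In this section the pixels are independent and uniform on $[0,1]$. We assume $N_l\ge\min(l,d)$ for all $l$. This holds whenever all the supports equal one generating set of $G$.

**Theorem 5.1.** *Consider any pooled task with $0\le y\le d^2$. Let $0<\beta<1$ and $4\le\ell\le d$, and suppose that*
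$$m\le d^{-a}\Big(\frac{c\,\beta d}{N_\ell\Lambda_\ell}\Big)^{\ell}.$$
*With probability at least $1-1/d$, the following holds for every solution $\hat\theta$ of every wide LCN of depth $L\ge\ell$. There is a set $J\subset G$ with $|J|\le\beta d$ such that*
$$|h_{\hat\theta}(x)-h_{\hat\theta}(x')|\le1/d\quad\text{whenever $x$ and $x'$ agree on $J$.}$$
*For the pooled task of a local rule and $\beta=1/2$, this implies $\mathcal L(\hat\theta)\ge c$.*

Thus, whatever the labels are, the trained LCN ignores most of its input until the sample is very large. With $\ell=L$ fixed, the lower bound is $d^{L-O(1)}$.

### 5.1 An Exponential Separation at Every Depth

An LCN might avoid Theorem 5.1 by using few layers. It cannot do so if the label involves distant pixels.

**Theorem 5.2.** *Let $G=\mathbb Z_d$ and $S_l=\{-1,0,1\}$ for all $l$. There is a pooled task with $\mathbb E|y|\le C$ and the following properties.*

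*(i) A CNN of depth $O(d^2)$ reaches expected test error $\varepsilon$ from $O(d^5/\varepsilon^2)$ samples.*

*(ii) If $m\le \mathrm e^{cd}$, then with probability at least $1-1/d$, every solution of every wide LCN, of any depth, has test error at least $c$.*

*Moreover, for each fixed $p$ there is a task for which (i) holds with constant depth and $O(1/\varepsilon^2)$ samples, and (ii) holds for $m\le d^p$. The constants then depend on $p$.*

The first label is the total variation of a blurred copy of the signal. It is close to the amplitude of the lowest nonzero frequency. The proofs for this section are in Appendix C.

**Data augmentation.** In Theorem 5.2 the LCN contains the CNN, uses the same penalty, and may see every translate of every example. The gap between an equivariant architecture and augmentation can therefore be exponential in $|G|$.

## 6 Lower Bounds Without Local Filters

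Let $0<\gamma\le1$. Call a dense task with $\|y(x)(g)\|\le C$ *$\gamma$-diverse* if, for independent inputs $x,x'$, each of the following events has probability at most $\mathrm e^{-\gamma d}$:

1. $\|x-g\cdot x'\|<\gamma\sqrt d$, for any fixed $g$;
2. $\|x-g\cdot x\|<\gamma\sqrt d$, for any fixed $g\ne e$;
3. $\|y(x)-z\|_1\le\gamma d$, for any fixed signal $z$.

The dense task of every local rule is $\gamma$-diverse for a constant $\gamma$ (Appendix D.3).

We assume that $G$ has a faithful orthogonal representation of fixed dimension $q$. One can take $q=2$ for cyclic and dihedral groups, and $q=4$ for periodic translations of images.

**Theorem 6.1.** *Consider a $\gamma$-diverse task. Let $4\le L\le d$ and*
$$m\le d^{-a}\Big(\frac{c\,d}{L\Lambda_L}\Big)^{L}.$$
*With probability at least $1-1/d$, every solution of a wide FCN or a wide global GCNN of depth $L$ has test error at least $\gamma/4$. For an FCN with independent uniform pixels and no augmentation, the factor $d^{-a}$ can be replaced by $(d\Lambda_L^5)^{-1}$.*

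For local rules at fixed depth, the sample complexity of the FCN thus lies between $d^{L-1}$ and $d^{L+1}$, up to logarithms. When $L$ is a small multiple of $d$, the lower bound is $\mathrm e^{\Omega(d)}$. A CNN of the same depth with $k_l=1$ for $l>l_0$ needs only $O(d)$ samples.

**Impact of the group.** The proofs of Theorems 4.1(ii) and 6.1 apply unchanged to the architecture whose layers are all linear maps commuting with a given subgroup of $G$. At fixed depth, every subgroup gives sample complexity $d^{L\pm O(1)}$ for local rules. Equivariance alone therefore changes the exponent by at most a constant. Also, a local rule has a representation whose filter norms have bounded product. So for dense labels, a power of $|G|$ growing with depth, like the one in [BC24], cannot be removed from bounds in terms of filter norms.

**Approximate minimizers.** Theorems 5.1 and 6.1 remain true for networks that minimize (1) within a factor $K$, after dividing the thresholds for $m$ by $K^L$. This follows from Lemma A.1 and the bounds (3) and (5).

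### 6.1 Tuning the Depth

A shallow FCN learns a local rule from polynomially many samples. To defeat tuning of the depth, we need a task that requires depth. Let $d$ be a power of two and $G=\mathbb Z_d$. Let $\pi_g$ be independent uniform elements of the alternating group $A_5$. The pixel $\xi(g)$ is the one-hot code of $\pi_g$, and $y(x)(g)$ is the one-hot code of $\pi_g\pi_{g+1}\cdots\pi_{g+d/2-1}$.

**Theorem 6.2.** *A CNN of depth $O(\log d)$ with supports of size at most two learns this task from $d^{O(1)}/\varepsilon^2$ samples. There are constants $\alpha,\varepsilon_0>0$ for which the following are equivalent.*

*(i) For some polynomially bounded $m(d)$, some wide FCNs of depths $4\le L(d)\le\alpha d$, and some way of selecting a solution, the expected test error is at most $\varepsilon_0$ for all large $d$.*

*(ii) The non-uniform circuit classes $\mathsf{TC}^0$ and $\mathsf{NC}^1$ are equal.*

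These classes are widely believed to differ. The equivalence shows that this assumption cannot be avoided for this task. The proofs for this section are in Appendix D.

## 7 Conclusion

Under weight decay, the benefits of locality and of weight sharing compound across layers. For each of the two properties we found a broad class of tasks on which removing it costs $|G|^{L\pm O(1)}$ samples. For weight sharing, the cost can be exponential in $|G|$ even after tuning the depth, the regularization and the augmentation.

The lower bounds require enough width to memorize the sample, and they concern networks without skip connections or normalization. They also concern global or nearly global minimizers. In the experiments of [Jac23], gradient descent did not reach the minima that underestimate the rank, so whether it shows gaps of the same size is a separate question. A super-polynomial separation between CNNs and FCNs for scalar labels also remains open in this setting.

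## A Mathematical Preliminaries

We use symmetrization and two results from [LT91]. The $\epsilon_i$ are independent random signs.

- *Contraction.* If $\Phi$ is convex and increasing, and the $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, then $\mathbb E\Phi(\sup_t\sum_i\epsilon_i\phi_i(t_i))\le\mathbb E\Phi(\sup_t\sum_i\epsilon_it_i)$.
- *Sudakov's inequality.* A subset of Euclidean space with Gaussian width $w$ is covered by at most $\exp(C_0w^2/u^2)$ balls of radius $u$, where $C_0$ is absolute.

**Lemma A.1.** *If a network $\theta_0$ of the architecture interpolates the training set, then every solution has $M(\hat\theta)\le M(\theta_0)$ and mean training loss at most $\lambda LM(\theta_0)^{2/L}$. A minimizer within a factor $K$ has $M(\hat\theta)\le K^{L/2}M(\theta_0)$.*

*Proof.* By homogeneity, we may rescale the layers of $\theta_0$ to have equal norms without changing its function. Its penalty is then $LM(\theta_0)^{2/L}$. By the AM–GM inequality, the penalty of $\hat\theta$ is at least $LM(\hat\theta)^{2/L}$. Now compare the two objectives. ∎

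The next lemma is a standard kernel argument. Memorization with total weight about $\sqrt n$ appears in [BELM20].

**Lemma A.2.** *Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^R$, at mutual distances at least $\delta\in(0,1]$. Put $u_i=(v_i,1)$ and let $w$ be standard Gaussian.*

*(i) The matrix $\mathsf K_{ij}=\mathbb E\,\sigma(\langle w,u_i\rangle)\sigma(\langle w,u_j\rangle)$ satisfies $\mathsf K\succeq c\,\delta^6\log^{-3}(2n)\,I$.*

*(ii) For any $y_i\in\mathbb R^D$ with $\|y_i\|\le Y$, there is a network with $nD+3$ hidden units such that $A\sigma(Uu_i)=y_i$ for all $i$, and*
$$\|A\|\|U\|\le CY\sqrt{n(R+1)}\,\delta^{-3}\log^{3/2}(2n).$$

*Proof.* (i) For unit vectors with inner product $t$, the kernel equals $(\sqrt{1-t^2}+t(\pi-\arccos t))/2\pi$ [CS09]. Its second derivative is $(2\pi\sqrt{1-t^2})^{-1}$. Hence all its Taylor coefficients are nonnegative, and the coefficient of order $p=2j+2$ is
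$$\binom{2j}j\frac{4^{-j}}{2\pi p(p-1)}\ge\frac1{2\pi p^3}.$$

Let $\Gamma$ be the Gram matrix of the vectors $u_i/\|u_i\|$. Lagrange's identity gives $\|u_i\|^2\|u_j\|^2-\langle u_i,u_j\rangle^2\ge\|v_i-v_j\|^2$. So $\Gamma_{ij}^2\le1-\delta^2/4$ for $i\ne j$.

Take the least even $p\ge8\delta^{-2}\log(2n)$. The entrywise $p$-th power of $\Gamma$ has off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. All other entrywise powers are positive semidefinite. Since $\|u_i\|\ge1$, we get $\mathsf K\succeq I/(4\pi p^3)$.

(ii) Put $b(w)=\sum_{i,j}(\mathsf K^{-1})_{ij}\,y_i\,\sigma(\langle w,u_j\rangle)$. Then
$$\mathbb E\,b(w)\sigma(\langle w,u_i\rangle)=y_i,\qquad\mathbb E\|b(w)\|^2\le \frac{nY^2}{\lambda_{\min}(\mathsf K)},\qquad\mathbb E\|w\|^2=R+1.$$
By Carathéodory's theorem, these $nD+2$ scalar expectations are matched by a distribution on $nD+3$ points $w_j$ with masses $p_j$. Let $U$ have rows $\sqrt{p_j}\,w_j$ and let $A$ have columns $\sqrt{p_j}\,b(w_j)$. ∎

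## B Proofs of the Upper Bounds

**Lemma B.1** (after [GRS18, GXGP23]). *For any inputs $x_1,\dots,x_n$ with $\|x_i(p)\|\le\sqrt2$ for all $p$, and any position $g$,*
$$\mathbb E\sup_\theta\Big\|\sum_i\epsilon_if_\theta(x_i)(g)\Big\|\le CB\sqrt{nH}.$$
*The supremum is over CNNs with $\prod_l\sqrt{k_l/d}\,\|W_l\|\le B$.*

*Proof.* By homogeneity, assume that $B=1$ and that filter $l$ has norm at most $k_l^{-1/2}$. Let $z_l$ be the output of layer $l$, and put $Z_l(g)=\sup_\theta\|\sum_i\epsilon_iz_l(x_i)(g)\|$. Write $P_i=(z_{l-1}(x_i)(gs))_{s\in S_l}$. Normalizing each row of the filter gives
$$Z_l(g)\le k_l^{-1/2}\sup_{\theta,\ \|w\|\le1}\Big|\sum_i\epsilon_i\sigma(\langle w,P_i\rangle)\Big|,$$
with $\sigma$ omitted when $l=L$. By symmetry and contraction, for $t>0$,
$$\mathbb E\,\mathrm e^{tZ_l(g)}\le2\,\mathbb E\exp\Big(tk_l^{-1/2}\sup_\theta\Big\|\sum_i\epsilon_iP_i\Big\|\Big)\le2\sum_{s\in S_l}\mathbb E\,\mathrm e^{tZ_{l-1}(gs)}.$$
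The bounded differences inequality gives $\mathbb E\,\mathrm e^{tZ_0(g)}\le\exp(t\sqrt{2n}+t^2n)$. Hence $\mathbb EZ_L(g)\le H/t+\sqrt{2n}+tn$. Take $t=\sqrt{H/n}$. ∎

### B.1 Proof of Theorem 4.1

By Lemma A.1, $\hat\theta$ lies in the class $\{M(\theta)\le M(\theta_*)\}$, and its mean absolute training error is at most $C/\sqrt m$. All suprema below are over this class.

For dense tasks, apply symmetrization, contraction and Lemma B.1 to each output coordinate, and average. This gives (i).

For (ii), regard the network as a CNN over the trivial group with input $x/\sqrt d$. Each output coordinate, and also the pooled output, is the inner product of $f_\theta$ with a unit vector. The same argument therefore applies.

It remains to prove (i) for pooled tasks. Write
$$u=h_\theta-y=d^{-1/2}\sum_g\psi(g^{-1}\cdot x),\qquad \psi(x)=(f_\theta-f_{\theta_*})(x)(e).$$
The function $\psi$ depends only on the pixels in $T_L$. Put $\bar u=u-\mathbb Eu$.

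A greedy coloring splits $G$ into at most $\chi$ classes $Q$, such that the sets $gT_L$ are disjoint within each class. For $g\in Q$ and $i\le m$, the restrictions of $g^{-1}\cdot x_i$ to $T_L$ are independent. Symmetrizing within each class gives, for any fixed signs $s_i$,
$$\mathbb E\sup\Big|\frac1m\sum_is_i\bar u(x_i)\Big|\le\frac{CB}{m\sqrt d}\sum_Q\sqrt{m|Q|H}\le CB\sqrt{\chi H/m}.$$

Let $\hat{\mathbb E}$ denote the sample mean. The last display bounds the expectation of $D_1=\sup|\hat{\mathbb E}\bar u|$. By symmetrization and contraction, twice the same bound holds for $D_2=\sup(\mathbb E|\bar u|-\hat{\mathbb E}|\bar u|)$. Finally, $|\mathbb Eu|\le\hat{\mathbb E}|u|+D_1$, so
$$\mathbb E|u|\le2|\mathbb Eu|+\hat{\mathbb E}|u|+D_2\le3\hat{\mathbb E}|u|+2D_1+D_2.\qquad∎$$

### B.2 Proof of Corollary 4.2

The first $l_0$ layers move the pixels of $gT$ to position $g$, each in its own channel, and keep the constant channel. A bounded number of pointwise layers then computes $\varphi$. All these filters have bounded norm.

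The resulting signal is nonnegative, so the remaining layers can copy it using filters of norm one. This gives $M(\theta_*)\le Cd^{L/2}$ and $B\le C\prod_l\sqrt{k_l}$. This network belongs to all four architectures.

For the CNN on the pooled task, let the remaining layers average over $S_l$ instead. This preserves the sum over $G$, and the filters have norm $k_l^{-1/2}$. Hence $B\le C$. Now apply Theorem 4.1. ∎

## C Proofs for Weight Sharing

### C.1 Small Norm Forces an LCN to Ignore Most Pixels

**Lemma C.1.** *For every LCN $\theta$, every $\ell\le L$ and every $\beta\in(0,1)$, there is a set $J$ with $|J|\le\beta d$ such that inputs agreeing on $J$ satisfy*
$$|h_\theta(x)-h_\theta(x')|\le d\,M(\theta)\Big(\frac{N_\ell}{\beta d}\Big)^{\ell/2}.\tag{2}$$

*Proof.* We may assume $M(\theta)>0$. Pixel $g$ affects layer $l$ only at the positions $gT_l^{-1}$. Let $m_l(g)$ be the fraction of $\|W_l\|^2$ carried by the rows at these positions. Each row is counted for exactly $N_l$ pixels, so $\sum_gm_l(g)=N_l\le N_\ell$ for $l\le\ell$. By Markov's inequality, the set
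$$J=\Big\{g:\ \frac1\ell\sum_{l\le\ell}m_l(g)>\frac{N_\ell}{\beta d}\Big\}$$
has at most $\beta d$ elements.

Change one pixel $g\notin J$. The input moves by at most one. Layer $l\le\ell$ multiplies the norm of the change by at most $\sqrt{m_l(g)}\,\|W_l\|$, and a later layer multiplies it by at most $\|W_l\|$. The ReLU and the pooling are 1-Lipschitz. By the AM–GM inequality, the output moves by at most $M(\theta)(N_\ell/\beta d)^{\ell/2}$. Changing the pixels outside $J$ one at a time gives (2). ∎

### C.2 Memorizing at a Single Position

**Lemma C.2.** *Let $4\le\ell\le d$, $m\le(d/\ell)^\ell$ and $0\le y\le d^2$. With probability at least $1-1/d$, for every $L\ge\ell$, each wide LCN architecture of depth $L$ contains a network $\theta_0$ that interpolates all translates of the sample and has*
$$M(\theta_0)\le d^a\sqrt m\,(C\Lambda_\ell)^{\ell/2}.\tag{3}$$

*Proof.* Put $n=md$ and $r=\min(\ell-2,\lceil\Lambda_\ell\rceil)$. Choose $P\subseteq T_{\ell-2}$ with $|P|=r$, and let $v(x)=r^{-1/2}(\xi(p))_{p\in P}$.

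Compare $v(g\cdot x_i)$ and $v(g'\cdot x_{i'})$ for $(g,i)\ne(g',i')$. Each coordinate compares two distinct uniform variables, and each variable occurs in at most two comparisons. So at least $r/3$ comparisons involve disjoint pairs of variables. The probability that all these pairs differ by at most $\eta$ is at most $(2\eta)^{r/3}$.

Take $2\eta=(n^2d)^{-3/r}$. By a union bound, with probability at least $1-1/d$ all $n$ codes are separated by $\delta=\eta/\sqrt r$.

We have $m^{1/r}\le d^2$ if $r=\ell-2$, and $m^{1/r}\le \mathrm e^\ell$ if $r=\lceil\Lambda_\ell\rceil$. Therefore
$$\delta^{-3}=8r^{3/2}(m^2d^3)^{9/r}\le d^aC^\ell.$$

The first $\ell-2$ layers route the $r$ coordinates of $v(x)$ to position $e$ in separate channels, and keep a constant at $e$. Each of these layers has $r+1$ nonzero entries, all at most one, so its norm is at most $\sqrt{r+1}\le\sqrt{3\Lambda_\ell}$.

The next two layers apply Lemma A.2 at position $e$, with targets $\sqrt d\,y$. Any further layers copy this nonnegative number, and have norm one. All other weights are zero. Since $\log(2n)\le d$, multiplying the norms gives (3). ∎

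### C.3 Proof of Theorem 5.1

Since $N_\ell\ge\ell$, the hypothesis implies $m\le(d/\ell)^\ell$. By Lemmas A.1 and C.2, the bound (3) holds for every solution. For a suitable choice of $a$ and $c$ in the hypothesis, the right side of (2) is then at most $1/d$. This proves the first claim.

For a local rule, put $Y=\sqrt d\,y$. Let $v$ be the expected conditional variance of $Y$ given all pixels except one. By invariance, it does not matter which one. The Efron–Stein inequality gives $0<\operatorname{Var}Y\le dv$, so $v>0$. The value of $v$ is determined by $\varphi$ and by which of the elements $s^{-1}s'$, for $s,s'\in T$, coincide. There are finitely many such patterns, so $v\ge c$ uniformly in $G$.

Given $|J|\le d/2$, greedily choose $I\subseteq G\setminus J$ with $|I|\ge d/(2|T|^2)$, so that no window $gT$ contains two points of $I$. Let $x'$ be the test input $x$ with its pixels in $I$ resampled. Then $Z=Y(x)-Y(x')$ is a sum of $|I|$ bounded terms, each with second moment $2v$. Conditionally on the pixels outside $I$, these terms are independent and symmetric. Thus $\mathbb EZ^2=2v|I|$ and $\mathbb EZ^4\le C|I|^2$. Hölder's inequality gives
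$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge c\sqrt d.$$
Hence $2\mathcal L(\hat\theta)\ge\mathbb E|y(x)-y(x')|-1/d\ge c$. ∎

### C.4 Proof of Theorem 5.2

**The task and the CNN.** Let $t=\lceil K_0d^2\rceil$, where the absolute constant $K_0$ is chosen below. Let $z$ be the result of averaging $\xi$ over $\{-1,0,1\}$, repeated $t$ times. One averaging step has Fourier multipliers $\mu_j=1-\frac43\sin^2(\pi j/d)$. Define
$$y(x)=\frac\nu{\sqrt d}\sum_g|z(g+1)-z(g)|,\qquad\nu=\frac d{8\mu_1^t}.$$
Since $\mu_1\ge1-14/d^2$, we have $\nu\le Cd$ and $0\le y\le d^2$.

A CNN computes $y$ with $t$ averaging layers, one layer for the two signed differences, and one layer that adds their positive parts with weight $\nu$. It has $B\le Cd$ and $H\le Cd^2$. Theorem 4.1 with $\chi\le d$ gives (i).

**The label is close to a Fourier amplitude.** Put $\omega=\mathrm e^{2\pi\mathrm i/d}$, $\hat\xi_j=d^{-1/2}\sum_g\xi(g)\omega^{-jg}$ and $F=|\hat\xi_1|$. Then
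$$z(g+1)-z(g)=d^{-1/2}\sum_{j\ne0}\mu_j^t(\omega^j-1)\hat\xi_j\,\omega^{jg}.$$
The terms $j=\pm1$ form a sinusoid of amplitude $4d^{-1/2}\mu_1^t\sin(\pi/d)F$. For every phase $\vartheta$, we have $\sum_g|\cos(2\pi g/d+\vartheta)|=2d/\pi+O(1)$. So these terms alone would give the label $(1+O(1/d))F$.

For $2\le|j|\le d/2$, we have $\mu_1-\mu_j\ge\frac43(4j^2-\pi^2)/d^2\ge2j^2/d^2$, and also $\mu_j\ge-1/3$. Hence $|\mu_j|/\mu_1\le\max(\mathrm e^{-2j^2/d^2},1/2)$. Using $\mathbb E|\hat\xi_j|\le1$ and $|\omega^j-1|\le2\pi|j|/d$, we get
$$\mathbb E|y-F|\le O(1/d)+2\sum_{j\ge2}j\,\mathrm e^{-2K_0j^2}+d^22^{-t}.\tag{4}$$
This is smaller than any given constant once $K_0$ and $d$ are large. In particular, $\mathbb E|y|\le C$.

**Distant pixels interact.** Let $x^I$ denote $x$ with its pixels in $I$ taken from one fixed independent copy of $x$. For disjoint sets $I,I'$ and a function $u$, put
$$\Delta_{I,I'}u=u(x)-u(x^I)-u(x^{I'})+u(x^{I\cup I'}).$$
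All four arguments have the law of $x$, so $\mathbb E|\Delta_{I,I'}u|\le4\mathbb E|u|$.

Take the arcs $I=[0,d/4)$ and $I'=[d/2,3d/4)$. Subtracting $1/2$ from each pixel does not change $\hat\xi_1$. After doing so, let $U,V,Z$ be the contributions to $\hat\xi_1$ of $I$, of $I'$, and of the remaining positions. Let $U',V'$ be the resampled contributions. Then
$$\Delta_{I,I'}F=|U+V+Z|-|U'+V+Z|-|U+V'+Z|+|U'+V'+Z|.$$
By the central limit theorem, the five variables converge to independent nondegenerate planar Gaussians. The displayed function is continuous. It is not identically zero, since it equals $-2$ at $U=V=Z=0$, $U'=1$, $V'=-1$. Hence $\mathbb E|\Delta_{I,I'}F|\ge\tau$ for an absolute $\tau\in(0,1)$ and all large $d$.

Let $|J|\le\beta d$. Removing $J$ from both arcs changes each of the three resampled terms by at most $\sqrt\beta$ in expectation. Choose $\beta$ with $3\sqrt\beta=\tau/4$, and choose $K_0$ so that (4) is at most $\tau/16$. Then
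$$\mathbb E|\Delta_{I\setminus J,\,I'\setminus J}\,y|\ge\tau/2\qquad\text{for every }|J|\le\beta d.$$
Consequently, a network has test error at least $\tau/10$ whenever $|\Delta_{I\setminus J,I'\setminus J}\,h_\theta|\le2/d$ for some such $J$.

**Every depth fails.** Let $\ell=\lfloor\alpha d\rfloor$, so that $N_\ell=2\ell+1$. For a small absolute $\alpha\le1/10$, the threshold in Theorem 5.1 is at least $d^{-a}\mathrm e^\ell\ge \mathrm e^{cd}$.

- If $L\ge\ell$, Theorem 5.1 provides the required set $J$.
- If $L<\ell$, no receptive field meets both arcs. Then $\Delta_{I,I'}h_\theta=0$ for every $\theta$, and we take $J=\emptyset$.

This proves (ii).

**Constant depth.** Fix an integer $\ell>\max(a+p,4)$ and put $D=2\ell$. Use the pooled task of the rule $|\xi(g)-\xi(g+D)|$. Corollary 4.2 gives the upper bound, and Theorem 5.1 gives the lower bound for $L\ge\ell$.

For $L<\ell$, take $I=\{3Dj:0\le j<\lfloor d/(3D)\rfloor\}$ and $I'=I+D$. No receptive field meets both sets, so $\Delta_{I,I'}h_\theta=0$. On the other hand, $\sqrt d\,\Delta_{I,I'}y$ is a sum of $|I|$ bounded, symmetric, nonconstant i.i.d. variables, one for each pair $(g,g+D)$ with $g\in I$. The moment argument of Appendix C.3 gives $\mathbb E|\Delta_{I,I'}y|\ge c$, so the test error is at least $c/4$. ∎

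## D Proofs for Local Filters

### D.1 Small Norm Limits the Number of Outputs

The next proof adapts the classical multiplicativity of entropy numbers of linear operators.

**Lemma D.1.** *On a $\gamma$-diverse task, every network with $M(\theta)\le(cd/L)^{L/2}$ has test error at least $\gamma/4$.*

*Proof.* The image of the unit ball under a matrix $W$ has Gaussian width at most $\|W\|$. By Sudakov's inequality, $W$ maps any ball of radius $R$ into a union of at most $\exp(C_0/u^2)$ balls of radius $uR\|W\|$. The ReLU maps each ball into a ball of the same radius.

Start from the ball of radius $\sqrt{2d}$, which contains all inputs. Apply these two facts at every layer, with $u^2=2C_0L/(\gamma d)$. The outputs of the network are then covered by at most $\mathrm e^{\gamma d/2}$ balls of radius
$$\sqrt{2d}\,M(\theta)\,u^L\le\sqrt{2d}\,(2cC_0/\gamma)^{L/2}.$$

For small $c$, these balls have $\ell_1$-radius at most $\gamma d/2$. If $\|f_\theta(x)-y(x)\|_1\le\gamma d/2$, then $y(x)$ is within $\ell_1$-distance $\gamma d$ of one of the centers. By diversity, this has probability at most $\mathrm e^{\gamma d/2}\mathrm e^{-\gamma d}\le1/2$. ∎

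### D.2 Equivariant Memorization

**Lemma D.2.** *Suppose that the $n=md\le \mathrm e^d$ translates of the sample are at mutual distances at least $\gamma\sqrt d$. For $L\ge4$ and any integer $1\le r\le d$, each wide global GCNN architecture of depth $L$ contains a network $\theta_0$ that interpolates them and has*
$$M(\theta_0)\le d^a\,n^{1/2+6/r}(Cr)^{L/2}.$$

*Proof.* Let $X$ be the set of translates, and let $\rho$ be the faithful representation.

*Step 1: separating features.* For a filter $w$, define the $q\times q$ matrix
$$\Phi_w(x)=\sum_g\sigma(\langle w,g^{-1}\cdot x\rangle)\,\rho(g).$$
It satisfies $\Phi_w(g\cdot x)=\rho(g)\Phi_w(x)$. For distinct $x,x'\in X$, write
$$\Delta=\Phi_w(x)-\Phi_w(x')=\sum_{\tilde x\in X}\sigma(\langle w,\tilde x\rangle)\,Q_{\tilde x}.$$
If $x$ and $x'$ lie in different orbits, then $Q_x=I$. If $x'=g\cdot x$, then $Q_x=I-\rho(g)$, and $\rho(g)$ has a nontrivial $d$-th root of unity as an eigenvalue. In both cases $\|Q_x\|\ge1/d$.

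Let $w$ be standard Gaussian. Up to an isometry, $x/\sqrt d$ has the form $(v,1)$ with $\|v\|\le1$. Applying Lemma A.2(i) to each entry of $\Delta$ gives $\mathbb E\|\Delta\|^2\ge d^{-a}$. The triangle inequality gives $\mathbb E\|\Delta\|^4\le d^a$. By the Paley–Zygmund inequality, $\|\Delta\|\ge d^{-a}$ with probability at least $d^{-a}$.

There are at most $\mathrm e^{2d}$ pairs. A union bound and Markov's inequality therefore give filters $w_1,\dots,w_{n_1}$, with $n_1\le d^a$ and total norm at most $d^a$, such that every pair is separated by $d^{-a}$ under some $\Phi_{w_j}$.

*Step 2: a short code.* Let $\zeta\in\mathbb R^{r\times n_1}$ have standard Gaussian entries, and put $\Psi_t=\sum_j\zeta_{tj}\Phi_{w_j}$ for $t\le r$. For each pair $x\ne x'$, some fixed entry of $\Psi_t(x)-\Psi_t(x')$ is Gaussian with standard deviation at least $d^{-a}$, independently over $t$. All $r$ of these entries are smaller than $d^{-a}n^{-2/r}$ in absolute value with probability at most $n^{-2}$.

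There are fewer than $n^2/2$ pairs, and $\|\zeta\|^2\le4rn_1$ with probability at least $3/4$. We may therefore fix a $\zeta$ that obeys this norm bound and separates every pair by $d^{-a}n^{-2/r}$.

Encode a tuple $(\Psi_t)_t$ as the signal $g\mapsto d^{-1/2}(\rho(g)^\top\Psi_t)_t$. This encoding is linear, isometric and equivariant. Scale by a factor $d^{-a}$ so that the codes of $X$ lie in the unit ball, and append a channel with constant value $d^{-1/2}$. Call the result $E(x)$.

The signal $E(x)$ lies in an invariant subspace $V$ of dimension $rq^2+1$. The points $E(x)$, for $x\in X$, satisfy the hypothesis of Lemma A.2 with $\delta=d^{-a}n^{-2/r}$. Two convolutional layers of norm at most $d^a$ compute $(\sigma(E),\sigma(-E))$.

*Step 3: transport.* The orthogonal projection $\Pi$ onto $V$ is equivariant. Each of the next $L-4$ layers is
$$(z,z')\mapsto\big(\Pi(z-z'),\,-\Pi(z-z')\big).$$
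Followed by the ReLU, it preserves $(\sigma(E),\sigma(-E))$. Its norm is $2\sqrt{rq^2+1}$.

*Step 4: decoding.* Lemma A.2(ii), with $Y=C\sqrt d$, gives a map $v\mapsto\sum_jb_j\sigma(\langle u_j,v\rangle)$ that sends $E(x)$ to $y(x)$ for all $x\in X$. Its product of norms is at most $d^an^{1/2+6/r}$. Since $E$ and $y$ are equivariant, the group average
$$v\mapsto\frac1d\sum_{g,j}(g\cdot b_j)\,\sigma(\langle g\cdot u_j,v\rangle)$$
also interpolates. It consists of two equivariant layers, with one hidden channel for each $j$, hence at most $md^a$ channels. Averaging multiplies the norm of the first layer by $\sqrt d$ and divides that of the second by $\sqrt d$. Reading $v$ as $z-z'$ costs a further factor $\sqrt2$. Multiplying all the norms proves the lemma. ∎

### D.3 Proof of Theorem 6.1

The hypothesis gives $m\le(cd/L)^L\le \mathrm e^{cd}$. For small $c$, the translates are separated by $\gamma\sqrt d$ except with probability $m^2d\,\mathrm e^{-\gamma d}\le1/d$. Apply Lemma D.2 with $r=\lceil\Lambda_L\rceil$. Since $m^{1/r}\le \mathrm e^L$, it gives
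$$M(\theta_0)\le d^a\sqrt m\,(C\Lambda_L)^{L/2}.\tag{5}$$
This network belongs to both architectures. By Lemma A.1 and the bound on $m$, every solution satisfies the hypothesis of Lemma D.1. This proves the first claim.

For the sharper bound, keep the same $r$. Let the first $L-2$ layers of the FCN copy a constant and $r$ fixed pixels scaled by $r^{-1/2}$. The examples are independent. So the union bound of Lemma C.2 shows that, with probability at least $1-1/d$, their codes are separated by
$$\delta=(m^2d)^{-1/r}/(2\sqrt r).$$
We have $m^{1/r}\le \mathrm e^L$, $d^{1/r}\le \mathrm eL$ and $\log(2m)\le L\Lambda_L$. Using Lemma A.2 for the last two layers gives
$$M(\theta_0)\le C^L\sqrt{dm}\,\Lambda_L^{(L+5)/2}.$$
Lemmas A.1 and D.1 finish the proof. ∎

**Local rules are diverse.** The quantity $\|x-g\cdot x'\|^2$ is a sum of $d$ independent bounded terms of positive mean. For $g\neq e$, the sum $\|x-g\cdot x\|^2$ contains at least $d/3$ such terms that involve disjoint pairs of pixels.

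There are also at least $d/|T|^2$ disjoint windows $gT$. For these $g$, the variables $|y(x)(g)-z(g)|$ are independent and range over intervals of bounded length. Each has mean at least $\frac12\mathbb E|\varphi-\varphi'|>0$, where $\varphi'$ is an independent copy of $\varphi$. Hoeffding's inequality now gives all three conditions.

### D.4 Proof of Theorem 6.2

**The CNN.** Suppose that $z(g)$ is the one-hot code of the product of $2^j$ letters starting at $g$. A layer with support $\{0,2^j\}$ computes $\sigma(z(g)_s+z(g+2^j)_{s'}-1)$ for all $s,s'\in A_5$. A pointwise layer then sums these values according to the product $ss'$. This doubles the length of the product. Both filters have bounded norm, so $B\le d^{O(1)}$, and Theorem 4.1 applies.

The labels at positions $0,\dots,d/2$ are independent and uniform, since each involves a new letter. Hoeffding's inequality, as above, shows that the task is $\gamma$-diverse for an absolute $\gamma$. Put $\varepsilon_0=\min(\gamma/8,1/40)$. We use Barrington's theorem that the iterated product in $A_5$ is complete for $\mathsf{NC}^1$ under constant-depth reductions [Bar89].

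**(ii) implies (i).** Under (ii), the labels are computed by threshold circuits of constant depth, with polynomial size and polynomially bounded integer weights. For an integer $u$, the indicator of $u\ge0$ equals $\sigma(u+1)-\sigma(u)$. So an FCN of constant depth computes the labels with $M(\theta_*)\le d^{O(1)}$. Apply Theorem 4.1(ii).

**(i) implies (ii).** Choose $\alpha$ so that $cd/(L\Lambda_L)\ge2$ for all $L\le\alpha d$. For $L\le\sqrt d$, this ratio is at least $d^{1/3}$. The threshold of Theorem 6.1 is therefore super-polynomial along any sequence with $L\to\infty$. So (i) forces $L(d)$ to be bounded.

By Markov's inequality, there is a sample with separated translates whose solution has test error at most $2\varepsilon_0$. By Lemma A.1, and Lemma D.2 with $r=1$, this solution has $M\le d^{O(1)}$.

We reduce its width by Maurey's sampling argument. In hidden layer $l$, let unit $j$ have incoming row $w_j$ and outgoing column $b_j$. Draw $N$ units independently with probabilities
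$$p_j=\frac{\|w_j\|^2}{2\|W_l\|^2}+\frac{\|b_j\|^2}{2\|W_{l+1}\|^2},$$
and scale both vectors of each drawn unit by $(Np_j)^{-1/2}$. Each of the two matrix norms grows by at most a factor $\sqrt2$.

The result is an unbiased estimate of $W_{l+1}\sigma(W_lz)$. Since $p_j\ge\|w_j\|\|b_j\|/(\|W_l\|\|W_{l+1}\|)$, its mean squared error is at most $\|W_l\|^2\|W_{l+1}\|^2\|z\|^2/N$. Thus some draw changes the output by at most $2dM^2/N$ in mean square, and at most doubles $M$.

Do this for each of the boundedly many hidden layers, with polynomial $N$. Then balance the layer norms and round the weights to $O(\log d)$ bits. We obtain a network of polynomial size with test error at most $4\varepsilon_0\le1/10$. Its operations are weighted sums and comparisons of polynomially bounded integers, so it can be evaluated in $\mathsf{TC}^0$.

At some position the expected $\ell_1$ error is at most $1/10$. There, the largest output channel gives the correct product with probability at least $9/10$. After fixing the irrelevant inputs, we have a $\mathsf{TC}^0$ circuit that multiplies $w=d/2$ uniform letters with this success probability.

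Finally we randomize as in [Kil88]. Given arbitrary letters $\pi_1,\dots,\pi_w$, let $s_0$ be the identity and draw $s_1,\dots,s_w$ uniformly. The letters $s_{i-1}^{-1}\pi_is_i$ are independent and uniform, and their product is $\pi_1\cdots\pi_ws_w$. A majority over $O(w)$ independent trials therefore recovers $\pi_1\cdots\pi_w$ with error probability below $60^{-w}$. So one fixed choice of the random elements works for all inputs. Padding handles all lengths. Hence the iterated product in $A_5$ is in $\mathsf{TC}^0$, and (ii) follows. ∎

## E Comparison with Other Existing Bounds

The table lists sample complexities at constant error, omitting logarithmic factors. The rows concern different tasks. The lower bounds in the first two rows hold for classes of symmetric algorithms that include gradient descent. Ours hold for weight decay solutions of wide networks.

| Reference | CNN | Competing architecture |
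|---|---|---|
| [LZA21] | $1$ | FCN: $\Omega(d^2)$ |
| [WW23] | $1$ | LCN: $\Omega(d)$; FCN: $\Omega(d^2)$ |
| Theorem 5.1, pooled local rules, fixed $L$ | $1$ | LCN: $d^{L\pm O(1)}$ |
| Theorem 5.2 | $O(d^5)$ | LCN of any depth: $\mathrm e^{\Omega(d)}$ |
| Theorem 6.1, dense local rules, fixed $L$ | $1$ | FCN: $d^{L\pm1}$; global GCNN: $d^{L\pm O(1)}$ |
| Theorem 6.2 | $d^{O(1)}$ | FCN of tuned depth $4\le L\le\alpha d$: super-polynomial iff $\mathsf{TC}^0\ne\mathsf{NC}^1$ |
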